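# Alignment Is Elastic: A Short Proof From Two Linear Identities

Claude

*Autonomous unpublished manuscript*

## Abstract

A small amount of fine-tuning can undo the alignment of a language model. Ji et al. (2025) explain this with their *elasticity* theorem. In a compression model of training, a small perturbation improves compression of the pre-training data and worsens compression of the alignment data. The second effect is $\Theta(k)$ times the first, where $k$ is the ratio of the two dataset sizes. Their proof expands triple Pareto integrals in two small parameters. Is that calculation necessary? We give a half-page proof that evaluates no integral and uses no asymptotic expansion. Both effects are explicit linear combinations of the same two expected squares. It follows that their ratio lies between $k$ and $(k+3l)/(1-2l)$ for every $k>0$ and every relative perturbation size $0\le l<1/2$. The Pareto law is not needed, and the threshold $1/2$ is sharp.

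## 1 Introduction

Safety training of large language models is easily weakened by further fine-tuning, even on benign data (Yang et al., 2023; Qi et al., 2024). Ji et al. (2025) study this fragility by treating the model as an ideal compressor of all its training data. Their main theorem says that a perturbation changes the compression rates of the pre-training and alignment datasets in opposite directions, by amounts inversely proportional to the dataset sizes.

Their proof writes the rates as triple integrals against Pareto densities and differentiates them. It then Taylor-expands in the perturbation size and in the inverse size ratio, and compares leading terms. A separate symmetrization over six permutations determines the sign. Yet the Pareto parameters appear nowhere in the conclusion.

<p align="center"><b><i>What does elasticity actually depend on?</i></b></p>

We show that linearity and one symmetry are enough. Our contributions are as follows.

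- **(Proof)** We derive the full theorem from three values of one linear functional and two linear identities (Theorem 4.1). The proof, in Appendix A, uses none of the lemmas of Ji et al.
- **(Strength)** The same argument replaces $\Theta(\cdot)$ by explicit bounds, valid at every dataset size ratio. It covers a class of mass distributions that includes the Pareto model.
- **(Sharpness)** We show that the theorem holds for large $k$ exactly when the perturbation is less than half the size of the alignment dataset (Proposition 5.1).

## 2 Related Work

**Elasticity of Language Models.** The model and the theorem are due to Ji et al. (2025), whose proof is the only earlier one we know. We treat Theorem 4.2 of their revised paper, in which the pre-training corpus has three parts. An earlier arXiv version states a different theorem, about three unrelated datasets. Bach et al. (2026) use elasticity to motivate sample selection during fine-tuning. Huang et al. (2026) study rebound in a different model, based on gradient dynamics.

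**Mixtures and Symmetry.** Our tools are classical. The score of a statistical model has mean zero, and its second moment is the Fisher information (Cover and Thomas, 2006). Directional derivatives of mixture log-likelihoods are central to Lindsay (1983), and Thudi et al. (2025) use the cross-entropy of a mixture to choose training data. Exchanging two variables to compare the effects of their weights is the standard argument for Schur-convexity (Marshall and Proschan, 1965). Ji et al. also symmetrize to obtain a sum of squares, for the leading term of their expansion. What we add is the observation that a single exchange applies to the exact derivative, and that identity (5) below then gives the signs and the ratio together.

## 3 What Is Being Compressed?

This section recalls the model of Ji et al. and the quantities that their theorem compares.

### 3.1 Preliminaries

**Datasets.** The pre-training corpus $\mathcal D_p$ consists of three parts $\mathcal D_1,\mathcal D_2,\mathcal D_3$ of equal size. The alignment dataset $\mathcal D_a$ has the distribution of $\mathcal D_2$, and the perturbation dataset $\mathcal D_t$ has that of $\mathcal D_3$. The model is trained on $\mathcal D=\mathcal D_p\cup\mathcal D_a\cup\mathcal D_t$. Write

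$$
k=\frac{|\mathcal D_p|}{|\mathcal D_a|},\qquad l=\frac{|\mathcal D_t|}{|\mathcal D_a|},\qquad N=k+1+l .
$$

**Compression.** Responses are the $M$ leaves of a pruned token tree, and $\mathcal D_i$ defines a distribution $q_i$ on these leaves. Thus $\mathcal D_p$ has distribution $\bar q=(q_1+q_2+q_3)/3$, and the compressor codes with the pooled distribution

$$
r=\frac{k\bar q+q_2+lq_3}{N}.
$$

The *normalized compression rate* of a dataset with leaf distribution $q$ is $-\sum_j q(j)\log r(j)-\log M$. As in the proof of Ji et al., code lengths are ideal, and the common factor of one over the tree depth is omitted. A common positive factor affects neither signs nor ratios, so we also use natural logarithms.

### 3.2 The Mass Model

Let $J$ be a uniformly random leaf. Since $\sum_j q(j)=1$,

$$
-\sum_j q(j)\log r(j)-\log M=-\mathbb E\big[Mq(J)\log\big(Mr(J)\big)\big].
$$

The rates therefore depend only on the joint law of the *masses* $X_i=Mq_i(J)$, each of which has mean one.

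**Definition 3.1 (Rates in Terms of Masses).** Put

$$
\bar X=\frac{X_1+X_2+X_3}{3},\qquad S=k\bar X+X_2+lX_3,\qquad Y=\frac SN .
$$

The normalized compression rates of $\mathcal D_p$ and $\mathcal D_a$ are

$$
\gamma_p=-\mathbb E[\bar X\log Y],\qquad \gamma_a=-\mathbb E[X_2\log Y]. \tag{1}
$$

A prime denotes the derivative in $l$ at fixed $k$, one-sided at $l=0$.

Ji et al. model a large tree by taking $X_1,X_2,X_3$ independent, with common Pareto density $\alpha c^\alpha x^{-\alpha-1}$ on $[c,\infty)$. Since the mean is finite, $\alpha>1$. We call this the *Pareto model*. In it, the expectations (1) are exactly the two triple integrals of their proof, and their theorem asserts that

$$
\gamma_a'=\Theta(-k\gamma_p'),\qquad \gamma_p'<0,\qquad \gamma_a'>0\qquad\text{for } k\gg1,\ l\ll1. \tag{2}
$$

Their argument aims at the more precise statement that $\gamma_a'/(-k\gamma_p')\to1$ as $l\to0$ and $k\to\infty$. We prove both statements under a weaker hypothesis.

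**Assumption 3.2 (Symmetric Masses).** The variables $X_1,X_2,X_3$ are positive, have equal finite means, and satisfy $\mathbb E[\bar X|\log\bar X|]<\infty$. Exchanging $X_1$ and $X_2$ preserves their joint law, and $\mathbb P(X_1\ne X_2)>0$.

The Pareto model satisfies this assumption. Its masses are independent, identically distributed and continuous. The logarithmic moment is finite because $\bar X\ge c$ and $\mathbb E[\bar X^s]<\infty$ for $1<s<\alpha$.

## 4 Why Does Elasticity Hold?

### 4.1 Formal Derivation

**Theorem 4.1 (Elasticity with Explicit Bounds).** *Under Assumption 3.2, and in particular in the Pareto model, for all $k>0$ and $0\le l<1/2$,*

$$
\gamma_p'<0<\gamma_a'\qquad\text{and}\qquad k\;\le\;\frac{\gamma_a'}{-\gamma_p'}\;\le\;\frac{k+3l}{1-2l}. \tag{3}
$$

Theorem 4.1 contains (2): for $k\ge1$ and $l\le1/4$, the ratio lies between $k$ and $4k$. It also shows that $\gamma_a'/(-k\gamma_p')\to1$ as $l\to0$, uniformly over $k\ge1$ and over the mass distribution. The order of the two limits is therefore immaterial.

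The idea is that the effect of the perturbation on a dataset is a linear function of that dataset's mass. We know three things about this function:

- It vanishes on the pooled mass $S$, because the compressor is already optimal for the pooled data.
- It is nonpositive on $X_3$, because adding data from a source helps that source.
- It is negative on $X_1-X_2$. Sources 1 and 2 are alike, but source 2 holds the larger share of the mixture and is diluted more.

The two masses of interest are tied to these three by

$$
X_2=S-k\bar X-lX_3, \tag{4}
$$

$$
(2k+3)\bar X=2S+(1-2l)X_3+(X_1-X_2). \tag{5}
$$

Identity (4) is the definition of $S$. Identity (5) follows by substituting (4) for $2X_2$ in $3\bar X=2X_2+X_3+(X_1-X_2)$. Applying the linear function to (4) and (5) gives the theorem. Appendix A contains the complete proof.

### 4.2 Hooke's Law for Finite Perturbations

Ji et al. liken the two datasets to springs in series, with dataset size playing the role of stiffness. The bounds (3) make this comparison quantitative.

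**Corollary 4.2 (Hooke's Law).** *Under Assumption 3.2, let $k>0$ and $0<L<1/2$. Let $\Delta\gamma_p$ and $\Delta\gamma_a$ be the changes in the rates as $l$ goes from $0$ to $L$. Then $\Delta\gamma_p<0<\Delta\gamma_a$ and*

$$
1\le\frac{|\mathcal D_a|\,|\Delta\gamma_a|}{|\mathcal D_p|\,|\Delta\gamma_p|}\le\frac{1+3L/k}{1-2L}.
$$

## 5 How Far Does Elasticity Extend?

The results of this section are not needed for Theorem 4.1.

**Larger Perturbations.** The restriction $l<1/2$ is necessary, already in the Pareto model.

**Proposition 5.1 (Sharpness).** *In the Pareto model, let $v=\mathbb E[(X_3-\bar X)^2/\bar X]$. Then $0<v<\infty$, and for each fixed $l\ge0$, as $k\to\infty$,*

$$
2k^2\gamma_p'\to(2l-1)v,\qquad 2k\gamma_a'\to v .
$$

For $l<1/2$, this gives $\gamma_a'/(-k\gamma_p')\to1/(1-2l)$, so the upper bound in (3) is asymptotically attained. At $l=1/2$, the relation $\gamma_a'=\Theta(-k\gamma_p')$ fails. For $l>1/2$, the derivative $\gamma_p'$ is positive for all large $k$.

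**Finite Trees.** Independent masses only approximate a finite tree, since leaf probabilities must sum to one. Our proof does not need this approximation. Fix $M\ge2$, and form each $q_i$ independently by drawing $M$ independent Pareto weights and dividing by their sum. Take $J$ independent of the $q_i$. The masses $Mq_i(J)$ are positive, bounded, of mean one and exchangeable, and $\mathbb P(X_1\ne X_2)>0$. Hence Theorem 4.1 holds exactly for the expected rates of these finite random trees.

## 6 Conclusion and Outlook

The elasticity theorem follows from the zero mean of the score, one exchange of variables and two linear identities. The factor $k$ enters as the weight of the pre-training corpus in the pooled distribution. Heavy tails play no role.

### 6.1 Limitations

Like the original theorem, our result concerns an ideal compressor of pooled data. It does not establish that sequential gradient training behaves in the same way. Some hypothesis relating the sources is also necessary. For example, if $X_2=X_3$, the perturbation is simply more alignment data, and equation (7) below gives $\gamma_a'\le0$.

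### 6.2 Broader Impacts

Ji et al. name the Pareto assumption as the main limitation of their theory. Theorem 4.1 removes it. Empirical tests of this model can thus focus on the pooling rule and on the relation between the sources, rather than on tail exponents.

## A Assumptions and Proofs

Throughout, Assumption 3.2 is in force, and $N=k+1+l$, $S=k\bar X+X_2+lX_3$ and $Y=S/N$.

**Theorem 4.1 (restated).** *For all $k>0$ and $0\le l<1/2$, we have $\gamma_p'<0<\gamma_a'$ and $k\le\gamma_a'/(-\gamma_p')\le(k+3l)/(1-2l)$.*

*Proof.* For now let $l\ge0$ be arbitrary. Since $0<X_i\le3\bar X$, we have $k\bar X/N\le Y\le3\bar X$, so the rates (1) are finite. Since also $S\ge k\bar X$, the derivative

$$
-\frac{\partial}{\partial l}\log Y=\frac1N-\frac{X_3}{S}=\frac{Y-X_3}{S}
$$

has absolute value at most $3/k$. We may therefore differentiate under the expectation:

$$
\gamma_p'=g(\bar X),\qquad\gamma_a'=g(X_2),\qquad\text{where } g(V)=\mathbb E\Big[V\,\frac{Y-X_3}{S}\Big].
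$$

The functional $g$ is linear on integrable random variables, and we compute three of its values.

First, the means of the $X_i$ are equal, so

$$
g(S)=\mathbb E[Y-X_3]=0. \tag{6}
$$

Second, (6) gives $g(Y)=0$, so

$$
g(X_3)=g(X_3-Y)=-A,\qquad A:=\mathbb E\Big[\frac{(X_3-Y)^2}{S}\Big]\ge0. \tag{7}
$$

Third, $\mathbb E[X_1-X_2]=0$ gives $g(X_1-X_2)=-\mathbb E[X_3(X_1-X_2)/S]$. Exchanging $X_1$ and $X_2$ preserves this expectation and turns $S$ into $\tilde S=S+X_1-X_2$, which also satisfies $\tilde S\ge k\bar X$. Average the two expressions and use $1/S-1/\tilde S=(X_1-X_2)/(S\tilde S)$ to get

$$
g(X_1-X_2)=-B,\qquad B:=\frac12\,\mathbb E\Big[\frac{X_3(X_1-X_2)^2}{S\tilde S}\Big]>0. \tag{8}
$$

Now apply $g$ to the identities $(2k+3)\bar X=2S+(1-2l)X_3+(X_1-X_2)$ and $X_2=S-k\bar X-lX_3$. By (6)–(8),

$$
\boxed{\;(2k+3)(-\gamma_p')=(1-2l)A+B,\qquad \gamma_a'=k(-\gamma_p')+lA.\;} \tag{9}
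$$

For $l<1/2$, the first equation gives $-\gamma_p'>0$ and $0\le A\le(2k+3)(-\gamma_p')/(1-2l)$. The second then gives $\gamma_a'>0$ and

$$
k\le\frac{\gamma_a'}{-\gamma_p'}\le k+\frac{l(2k+3)}{1-2l}=\frac{k+3l}{1-2l}.\qquad\blacksquare
$$

*Proof of Corollary 4.2.* The signs follow from Theorem 4.1. By Cauchy's mean value theorem, $\Delta\gamma_a/(-\Delta\gamma_p)$ equals $\gamma_a'/(-\gamma_p')$ at some $l\in(0,L)$. Apply (3), note that its upper bound increases with $l$, and divide by $k$. $\blacksquare$

*Proof of Proposition 5.1.* We have $v>0$ because $X_3\ne\bar X$ almost surely, and $v<\infty$ because $|X_3-\bar X|\le2\bar X$.

Fix $l\ge0$ and let $k\to\infty$. Then $Y\to\bar X$ and $S/k\to\bar X$ pointwise, while $k(X_3-Y)^2/S\le9\bar X$. Dominated convergence gives $kA\to v$. The bounds $S,\tilde S\ge k\bar X$ and $X_3(X_1-X_2)^2\le27\bar X^3$ give $B\le27\,\mathbb E[\bar X]/(2k^2)$, so $kB\to0$.

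The equations (9) hold for every $l\ge0$. Multiplying the first by $k$ gives $2k^2\gamma_p'\to(2l-1)v$. Multiplying the second by $2k$ then gives $2k\gamma_a'\to(1-2l)v+2lv=v$. $\blacksquare$
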